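# Private Query Release with Hidden Domains: Near-Optimal Maximum Error for Every Dataset Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private mechanism should be more accurate on easier sets of queries. For maximum error, mechanisms that are near-optimal on every set of counting queries have been known only when the dataset is large. We give one for datasets of every size. Its error is within polylogarithmic factors of a determinant lower bound that holds for all $(\varepsilon,\delta)$-private mechanisms, and it attains this error online, against an adaptive analyst. This closes a polynomial gap left by Nikolov, Tang and Ullman, which was open even offline. The mechanism turns the privacy budget into a label budget: it cuts the queries into pieces from a few interleaved low-dimensional domains and learns them by active online regression. We also bound its total squared error on streams that mix hidden workloads of unequal difficulty.

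## 1 Introduction

The error needed to answer linear queries privately depends on the queries and on the size $n$ of the dataset. For large $n$, factorization mechanisms are near-optimal on every query matrix $Q$ [7, 20]. For small $n$ they can be far from optimal, because they protect against datasets that occupy the whole universe.

Nikolov, Talwar and Zhang [20] handle every $n$, for average squared error and with all queries known in advance. Their benchmark is the hereditary discrepancy of submatrices with about $n$ columns. Write $H$ for the maximum-error version of this quantity. For online counting queries and constant $\varepsilon$, Nikolov, Tang and Ullman [21] obtain maximum error $\tilde O((nH)^{1/3})$, against a lower bound of about $H$. They point out that no mechanism approaching the lower bound in maximum error is known, even offline.

We close this gap with an idea from active learning. Chen, Luo, Ma and Zhang [5] study online regression on a stream that interleaves unknown subspaces. Their learner requests labels at random, more often where it may be wrong. Its log-determinant potential can be restricted to any subsequence, so each subspace is charged only for its own dimension.

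A query stream need not have such structure, so we create it. We put a price on each element of the universe, and split each query into logarithmically many pieces and a remainder. The $i$-th piece lies in a domain of dimension about $2^i$, and a noisy label for it costs about $2^{-i}$ at the current prices. One regression learner then spends $\tilde O(1)$ on each domain. The remainder is cheap enough to learn by multiplicative weights.

The resulting mechanism, Split-and-Query, has maximum error $\tilde O(D(Q)/\varepsilon)$ on counting queries (Theorem 2), where
$$D(Q)=\max\left\{|\det A|^{1/m}: A\text{ is an }m\times m\text{ submatrix of }Q,\ 1\le m\le\varepsilon n\right\}.$$
Every private mechanism, even one that knows $Q$, has error $\Omega(D(Q)/\varepsilon)$ (Theorem 3). Since $D(Q)\le 2H$, the bound $\tilde O((nH)^{1/3})$ improves to $\tilde O(H)$. For example, when $H$ is constant, the error drops from about $n^{1/3}$ to polylogarithmic.

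We extend the guarantee to streams that interleave hidden workloads, where workload $u$ has $T_u$ queries and determinant bound $D_u$. Using uncertainty-proportional sampling as in [5], we obtain total squared error $\tilde O((\sum_u D_u\sqrt{T_u})^2/\varepsilon^2)$ (Theorem 4).

## 2 Related works

**Instance-optimal query release.** Hardt and Talwar [11] began the study of mechanisms that are near-optimal for each query matrix. Muthukrishnan and Nikolov [16] connected private error to discrepancy. The small-dataset mechanisms of [2, 17, 20] are offline and control average error. Our splitting of queries by scale is related to the decompositions in [2, 20], but is computed online and responds to past privacy spending.

**Online query release.** The median mechanism [22] and private multiplicative weights [10] update a learner only when a private test finds it wrong; see [9] for the general template. We follow this template. Besides their small-dataset result, the authors of [21] compete with offline factorization against oblivious analysts. Nikolov and Tang [18] study adaptive analysts, and show that an online mechanism must lose about $\sqrt{\log N}$ against offline factorization, where $N$ is the universe size. Our benchmark depends on $n$ and can be polynomially smaller than the factorization benchmark. The separation of online from offline queries in [3] uses an exponentially large universe, so it is consistent with our bounds.

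**Individual privacy charging.** Kaplan, Mansour and Stemmer [12] and Cohen and Lyu [6] charge a threshold test only when it fires, and only to the individuals involved. Feldman and Zrnic [8] develop individual Rényi accounting. Our privacy proof applies these ideas to signed real-valued queries with quadratic charges.

**Active online learning.** From [5] we take the subsequence potential argument, sampling in proportion to uncertainty, and a grid of sampling rates with a cap for each copy. Our two learners are standard: online ridge regression [1] and a second-order multiplicative update [4].

**Discrepancy.** The determinant bound is due to Lovász, Spencer and Vesztergombi [13]. Our use of the Cauchy–Binet formula resembles that of Matoušek [15], and our prices are a form of iterative reweighting [23]. See [19] for more on discrepancy and privacy.

## 3 Setup and Preliminaries

### 3.1 Setup

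**Online linear queries.** A dataset is a histogram $h\in\mathbb Z_{\ge0}^N$ with $\|h\|_1\le n$. Two datasets are neighbors if they differ by one individual, that is, $\|h-h'\|_1=1$. For $t=1,\dots,T$:

1. The analyst submits $q_t\in[-1,1]^N$.
2. The mechanism returns $a_t$, with error $|a_t-\langle q_t,h\rangle|$.

A counting query has entries in $\{0,1\}$. The mechanism is $(\varepsilon,\delta)$-private if, for every analyst, the laws $P,P'$ of the interaction on neighboring datasets satisfy $P(S)\le e^\varepsilon P'(S)+\delta$ for every event $S$. We assume $\varepsilon\le1$, $0<\delta\le\varepsilon/10$ and $\varepsilon n\ge2$.

**Oblivious vs. adaptive analyst.** An oblivious analyst fixes the stream beforehand. An adaptive analyst may choose $q_t$ after seeing earlier answers.

**Notation.** For $I\subseteq[T]$, the matrix $Q_I$ has rows $q_t$, $t\in I$, and $Q=Q_{[T]}$. Let $\bar D(Q)=\max\{1,D(Q)\}$. The two quantities agree whenever $Q$ has an entry $\pm1$, as any nonzero matrix of counting queries does. For $p\in\mathbb R^N_{\ge0}$, let $\|x\|_p^2=\sum_jp(j)x(j)^2$. Let $\operatorname{sig}(u)=e^u/(1+e^u)$. The notation $\tilde O$ hides factors polylogarithmic in $n,N,T,1/\delta$ and $1/\beta$, where $\beta\in(0,1)$ is a failure probability.

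### 3.2 Baselines

**Multiplicative weights ignores the structure of the queries.** Its error is $\tilde O(\sqrt{n/\varepsilon})$ [9, 10], however easy the stream is. It charges each update in full to every individual.

**Factorization ignores the size of the dataset.** Its error is $\tilde O(\gamma_2(Q)/\varepsilon)$, where $\gamma_2$ is the factorization norm [7, 21]. This norm can be large because of submatrices with many more than $n$ columns.

**Oracle baseline for known workloads.** Suppose each query is tagged with its workload $u$, and that workload is answered with error $D_u/\varepsilon_u$ at privacy level $\varepsilon_u$. Composition allows roughly $\sum_u\varepsilon_u^2\le\varepsilon^2$. Under this constraint, the smallest total squared error $\sum_uT_uD_u^2/\varepsilon_u^2$ is $(\sum_uD_u\sqrt{T_u})^2/\varepsilon^2$. Section 5 matches this without the tags.

## 4 Query release for every dataset size: algorithm, analysis, and matching lower bound

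Section 4.1 gives the mechanism and bounds each error by an uncertainty estimate. Section 4.2 bounds these estimates, and Section 4.3 gives the lower bound.

### 4.1 Main Algorithm: Split-and-Query

The mechanism takes a list $\mathcal A$ of rates in $(0,1]$, with repetitions allowed. For the maximum-error result, $\mathcal A=(1)$ suffices. Set
$$L=\lfloor\log_2(\varepsilon n)\rfloor,\qquad d_i=2^i,\qquad \mathcal G=\{2,4,\dots,2^{L+2}\},\qquad K=|\mathcal A|L(L+2),$$
$$\ell=\ln(2nNK),\qquad B=10K\ell,\qquad b=B\log_2(2N),$$
$$\nu=\frac{5\sqrt{b\ln(1/\delta)}+10\ln(1/\delta)}{\varepsilon},\qquad \tau=\nu\ln\frac{3(L+1)(T+Bn)}{\beta}.$$
Here $B$ is the label budget and $\nu$ is the noise scale.

The mechanism keeps prices $p\in\mathbb R_{>0}^N$. For each entry $\alpha$ of $\mathcal A$ and each scale $g\in\mathcal G$, it also keeps a *dictionary* of subspaces $V_1,\dots,V_L\subseteq\mathbb R^N$, initially $\{0\}$. The subspace $V_i$ is *full* if $\dim V_i=d_i$. It *explains* $q$ if
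$$\min_{r\in q+V_i}\left(\|r\|_\infty^2+d_i\|r\|_p^2\right)\le g^2. \tag{1}$$
A dictionary *covers* $q$ if all its subspaces explain $q$.

Each query has one independent coin for each dictionary and level $i$, with heads probability $\min\{1,\alpha g^2d_i\}$. The probability is thus proportional to the squared error scale $g^2$ until it saturates. The coins are reused if the query is split again.

**Algorithm 1: Split$(q_t)$**

1. For each dictionary and level $i$: if $V_i$ is not full and does not explain $q_t$, look at the coin. On heads, *admit* the query by setting $V_i\leftarrow V_i+\operatorname{span}(q_t)$.
2. Choose a dictionary of smallest scale $g$ that covers $q_t$, breaking ties in a fixed order. Let $r_1,\dots,r_L$ be its minimizers in (1). Set $r_0=q_t$ and $r_{L+1}=0$.
3. Return $g$ and the *pieces* $x_i=(r_{i-1}-r_i)/(3g)$ for $i\in[L+1]$. Piece $i$ has *cost* $\omega_i=1/d_{\min\{i,L\}}$.

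The pieces satisfy $q_t=3g\sum_ix_i$. Lemma 1 shows that a covering dictionary always exists.

**Algorithm 2: Split-and-Query$(\mathcal A)$**

Initialize $p(j)=1/N$ and $w(j)=n/N$ for all $j$, the spent budget $W=0$, and the labeled sample $\mathcal S=\emptyset$. For each query $q_t$, repeat the following *round* until the query is answered.

1. If $W>B-1$, halt.
2. Run Split$(q_t)$, and compute
$$\hat\theta=\arg\min_\theta\ n^{-2}\|\theta\|_2^2+\sum_{(x,y,\omega)\in\mathcal S}\omega\,(y-\langle x,\theta\rangle)^2.$$
3. Predict $\hat y_i=\langle x_i,\hat\theta\rangle$ for $i\le L$, and $\hat y_{L+1}=\langle x_{L+1},w\rangle$.
4. Test the pieces in order, stopping when a test fires. Test $i$ fires with probability
$$\operatorname{sig}\left(\frac{|\langle x_i,h\rangle-\hat y_i|-4\tau}{\nu}\right).$$
5. If no test fires, answer $a_t=3g\sum_i\hat y_i$ and record the uncertainty $\Delta_t=g^2$.
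6. If test $i$ fires, draw the label $y\sim\mathcal N(\langle x_i,h\rangle,\nu^2)$ and update:
   - $W\leftarrow W+\omega_i$, and $p(j)\leftarrow p(j)(1+x_i(j)^2/B)$ for all $j$.
   - If $i\le L$, add $(x_i,y,\omega_i)$ to $\mathcal S$.
   - If $i=L+1$, set $w(j)\leftarrow w(j)\big(1+\operatorname{sign}(y-\hat y_i)\,x_i(j)/\sqrt B\big)$ for all $j$.

**Theorem 1.** *For every list $\mathcal A$, dataset and adaptive analyst, Algorithm 2 satisfies:*

1. *It is $(\varepsilon,\delta)$-private.*
2. *With probability at least $1-\beta$, it answers every query, and for all $t$,*
$$|a_t-\langle q_t,h\rangle|\le15(L+1)\tau\sqrt{\Delta_t}.$$

The proof is in Appendix A.1. Three remarks explain the design.

**The privacy budget is a label budget.** A label charges an individual of type $j$ the amount $x(j)^2$. Prices steer later pieces away from types that have already paid. As a result, labels of total cost $B$ charge nobody more than $b$.

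**Each domain pays for its own dimension.** The level-$i$ pieces of one dictionary span at most $2d_i$ dimensions. The regression learner sees $K$ such domains, arbitrarily interleaved. The potential argument of [5] bounds its spending by the sum over domains of dimension times cost, up to a logarithm. Each of these products is at most $2$.

**Running time.** There are at most $T+Bn$ rounds. Each solves $O(K)$ convex quadratic programs of size $O(N)$ and one linear system.

### 4.2 Maximum error

At rate $\alpha=1$, a dictionary fails to cover a query only if one of its subspaces is full. We show that a full subspace certifies a large determinant.

**Theorem 2.** *Suppose $1\in\mathcal A$. For every dataset and adaptive analyst:*

1. *Every answered query has $\Delta_t\le36\,\bar D(Q_{[t]})^2$.*
2. *If $\mathcal A=(1)$, then with probability at least $1-\beta$, for all $t$,*
$$|a_t-\langle q_t,h\rangle|=O\left(\frac{\bar D(Q_{[t]})}{\varepsilon}\,\log^2n\,\log(nN)\,\log\frac1\delta\,\log\frac{nNT}{\beta}\right).$$

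The proof is in Appendix A.2.

**Matching the worst-case baseline.** Hadamard's inequality gives $\bar D(Q)\le\sqrt{\varepsilon n}$. The error is therefore always $\tilde O(\sqrt{n/\varepsilon})$.

**Matching the discrepancy bound.** Let
$$\operatorname{hdisc}(Q,k)=\max_{|J|\le k}\ \min_{z\in\{\pm1\}^J}\Big\|\sum_{j\in J}z_jQe_j\Big\|_\infty.$$
An $m\times m$ matrix $A$ has hereditary discrepancy at least $|\det A|^{1/m}/2$ [13]. Hence $D(Q)\le2\operatorname{hdisc}(Q,\varepsilon n)$, and on counting queries the error is $\tilde O(\operatorname{hdisc}(Q,\varepsilon n)/\varepsilon)$. This also holds when neighbors differ by replacing an individual, as in [21]: a replacement is a removal followed by an addition, so it suffices to use parameters $(\varepsilon/2,\delta/3)$.

**Geometric queries.** A set system with shatter function $O(m^v)$, $v>1$, has discrepancy $O(k^{1/2-1/(2v)})$ on any $k$ points [14]. On such queries, our error as a fraction of $n$ is $\tilde O((\varepsilon n)^{-1/2-1/(2v)})$. The mechanism need not know the set system.

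### 4.3 Lower bound

Bounds of the following kind are known up to logarithmic factors [16, 20]. Appendix B gives a direct proof that loses only a constant.

**Theorem 3.** *Fix $Q$. Suppose an $(\varepsilon,\delta)$-private mechanism, which may know $Q$, has maximum error at most $E$ with probability at least $0.99$ on every dataset of size at most $n$. Then $E\ge D(Q)/(220\varepsilon)$.*

Theorems 2 and 3 determine the optimal maximum error, up to polylogarithmic factors, for every matrix of counting queries and every $n\ge2/\varepsilon$. The same holds for real queries normalized so that the largest entry has magnitude $1$.

## 5 Extension to streams with hidden workloads

In Theorem 2, a few hard queries can raise the error bound for all later ones. Smaller rates prevent this, because a rare hard workload is then unlikely to fill a dictionary of small scale. The best rate is unknown, so we run a grid, as the fixed-budget algorithm of [5] does.

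Let $R=\lceil2\log_2((L+2)/\beta)\rceil$. Let $\mathcal A$ contain $R$ copies of $2^{-a}$ for each integer $0\le a\le\lceil\log_2(72LT^2)\rceil$.

**Theorem 4.** *Suppose the analyst is oblivious. Fix any partition of $[T]$ into nonempty sets $I_u$, and let $T_u=|I_u|$ and $D_u=\bar D(Q_{I_u})$. With this list $\mathcal A$, Algorithm 2 is $(\varepsilon,\delta)$-private, and with probability at least $1-3\beta$:*

1. *Its maximum error is $\tilde O(\bar D(Q)/\varepsilon)$.*
2. *Its total squared error is $\tilde O\big((\sum_uD_u\sqrt{T_u})^2/\varepsilon^2\big)$.*

The proof is in Appendix A.3. The mechanism is not told the partition, and the bound does not depend on how often the stream switches between workloads.

## 6 Conclusion

Subdeterminants of order at most $\varepsilon n$ determine the maximum error of private query release up to polylogarithmic factors, whether the queries come offline, online or adaptively. The upper bound is a reduction to active regression on interleaved domains. We have not optimized the logarithms, and the privacy analysis needs $\delta>0$. We also do not claim that the squared error in Theorem 4 is optimal on every stream.

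## A Proofs for upper bounds

### A.1 Proof of Theorem 1

We first show that the label budget limits the charge to each individual, and deduce privacy. We then show that the budget is unlikely to run out.

**Lemma 1.** *On every execution:*

1. *$W\le B$ and $\sum_jp(j)\le1+W/B\le2$.*
2. *In each round some dictionary covers the query, and every piece satisfies $\|x_i\|_\infty\le1$ and $\|x_i\|_p^2\le\omega_i$ at that round's prices.*
3. *For each $j$, the sum of $x(j)^2$ over all labeled pieces $x$ is at most $b$.*

*Proof.* A round proceeds only if $W\le B-1$, and it buys at most one label, of cost at most $1/2$. So $W\le B$.

We prove the price bound and item 2 by induction over rounds. Suppose $\sum_jp(j)\le1+W/B$ at the start of a round. Then $\|q_t\|_\infty^2+d_i\|q_t\|_p^2\le1+2d_i$, so the largest scale covers $q_t$. Taking $i=0$ and using $g\ge2$ shows that $r_0$ also satisfies the inequality in (1), with $d_0=1$. Thus $\|r_i\|_\infty\le g$ and $\|r_i\|_p\le g/\sqrt{d_i}$ for $0\le i\le L$. For $i\le L$, the triangle inequality gives
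$$\|x_i\|_\infty\le\frac23,\qquad \|x_i\|_p\le\frac{1+\sqrt2}{3\sqrt{d_i}}\le\sqrt{\omega_i}.$$
The bounds for $x_{L+1}=r_L/(3g)$ are immediate. A label raises $\sum_jp(j)$ by $\|x_i\|_p^2/B\le\omega_i/B$, which completes the induction.

For item 3, we have $\prod_x(1+x(j)^2/B)=Np(j)\le2N$. Since $1+z\ge2^z$ on $[0,1]$, it follows that $\sum_xx(j)^2\le B\log_2(2N)$. ∎

Each label costs at least $1/n$. Hence there are at most $Bn$ labels and at most $(L+1)(T+Bn)$ tests.

**Lemma 2.** *Algorithm 2 is $(\varepsilon,\delta)$-private, even if all test outcomes and labels are published.*

*Proof.* Fix neighbors with $h-h'=\pm e_j$. Condition on the analyst's randomness and the admission coins. All queries, pieces, predictions and answers are then functions of earlier test outcomes and labels. Let $\lambda=2\ln(1/\delta)/\varepsilon\ge1$.

Consider one test, of a piece $x$, given the past. Put $c=|x(j)|/\nu$ and $s=\lambda c$, so that $s\le1/5$. Let $o\in\{0,1\}$ indicate that the test fires. If it fires with probability $\pi=\operatorname{sig}(u)$ under $h$, then it fires with probability $\operatorname{sig}(u+a)$ under $h'$, for some $|a|\le c$.

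The likelihood ratio of $o$, for $h$ against $h'$, is $(1-\pi+\pi e^a)e^{-ao}$. When $o=1$, the likelihood ratio of the Gaussian label has $\lambda$-th moment $e^{\lambda(\lambda+1)c^2/2}\le e^{s^2}$ under $h$. Let $\Lambda$ be the combined ratio, and put $v=-\lambda a-5s^2$. Then
$$\mathbb E_h\big[\Lambda^\lambda e^{-6s^2o}\big]\le(1-\pi+\pi e^a)^\lambda(1-\pi+\pi e^v)\le\exp\big(\pi[\lambda(e^a-1)+e^v-1]\big).$$
We have $|v|\le2s$, and $e^z\le1+z+z^2$ for $|z|\le1$. The bracket is therefore at most
$$(\lambda a+s^2)+(-\lambda a-5s^2+4s^2)=0.$$

So the product of the terms $\Lambda^\lambda e^{-6s^2o}$ over successive tests is a supermartingale with boundedly many steps. By Lemma 1, $\sum s^2o\le\lambda^2b/\nu^2$ on every execution. The total log-likelihood ratio $\mathcal L$ thus satisfies
$$\mathbb E_he^{\lambda\mathcal L}\le e^{6\lambda^2b/\nu^2}\le e^{\lambda\varepsilon/2},$$
where we used $\nu^2\ge25b\ln(1/\delta)/\varepsilon^2$. Markov's inequality gives $\Pr_h(\mathcal L>\varepsilon)\le e^{-\lambda\varepsilon/2}=\delta$, which implies the claim. ∎

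The next lemma is the argument of [5, Lemma 2].

**Lemma 3.** *Let $M_s=n^{-2}I+\sum_{r\le s}v_rv_r^\top$ and $z_s=v_s^\top M_{s-1}^{-1}v_s$. If the vectors $\{v_s:s\in S\}$ span at most $d$ dimensions, then*
$$\sum_{s\in S}\ln(1+z_s)\le d\ln\Big(1+n^2\sum_{s\in S}\|v_s\|_2^2\Big).$$

*Proof.* Deleting the vectors outside $S$ decreases each $M_{s-1}$ in the semidefinite order, so it can only increase $z_s$. After the deletion, the matrix determinant lemma makes the sum telescope to $\ln\det(I+n^2\sum_{s\in S}v_sv_s^\top)$. At most $d$ eigenvalues of this matrix differ from $1$, and each is at most $1+n^2\sum_{s\in S}\|v_s\|_2^2$. ∎

For a tested piece $x$ with prediction $\hat y$, let $\mathrm{err}=\langle x,h\rangle-\hat y$. Define $\mathcal E$ as the event that:

- no test with $|\mathrm{err}|<3\tau$ fires;
- every test with $|\mathrm{err}|>5\tau$ fires;
- every label is within $\tau$ of its mean.

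Given the past, a test violates the first two conditions with probability at most $e^{-\tau/\nu}$. Its label violates the third with probability at most $2e^{-\tau^2/(2\nu^2)}\le2e^{-\tau/\nu}$, since $\tau\ge2\nu$. A union bound over the tests gives $\Pr(\mathcal E)\ge1-\beta$.

**Lemma 4.** *On $\mathcal E$, we have $W\le B-1$ at all times.*

*Proof.* Fix a time, and write $W=W_1+W_2$, where $W_1$ is the cost of the labels in $\mathcal S$. On $\mathcal E$, every label has $|y-\hat y|\ge2\tau$ and $\operatorname{sign}(y-\hat y)\cdot\mathrm{err}\ge3\tau$.

*Regression labels.* Index $\mathcal S$ by $s$ in order of arrival. Put $v_s=\sqrt{\omega_s}\,x_s$, and define $M_s,z_s$ as in Lemma 3. Before example $s$ arrives, the ridge objective equals its minimum plus $(\theta-\hat\theta)^\top M_{s-1}(\theta-\hat\theta)$. Adding the example therefore raises the minimum by $\omega_s(y_s-\hat y_s)^2/(1+z_s)$. Summing, and comparing the final minimum with the value at $\theta=h$, gives
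$$4\tau^2\sum_s\frac{\omega_s}{1+z_s}\le n^{-2}\|h\|_2^2+\tau^2W_1\le1+\tau^2W_1.$$
Since $1/(1+z)\ge1-\ln(1+z)$ and $\tau\ge1$,
$$3W_1\le1+4\sum_s\omega_s\ln(1+z_s). \tag{2}$$

Group the examples into $K$ domains by dictionary and level. A level-$i$ domain has $\omega_s=1/d_i$. Its pieces lie in the current $V_{i-1}+V_i$, where $V_0=\{0\}$, because the subspaces only grow. This space has dimension at most $2d_i$. Also $\sum_s\|v_s\|_2^2\le NB$ by Lemma 1. By Lemma 3, each domain contributes at most $2\ln(1+n^2NB)$ to the sum in (2).

As $K\ge3$, we have $1+n^2NB\le11n^2NK\ell\le\ell e^{2\ell}\le e^{3\ell}$. Hence $W_1\le1/3+8K\ell$.

*Remainder labels.* With the convention $0\ln0=0$, let
$$\Phi=\sum_j\Big(h(j)\ln\frac{h(j)}{w(j)}-h(j)+w(j)\Big)\ge0.$$
Initially $\Phi\le n\ln N+n\le n\log_2(2N)$. We have $B\ge4$, and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. So an update on a piece $x$ changes $\Phi$ by at most
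$$-\frac{3\tau}{\sqrt B}+\frac1B\sum_jh(j)x(j)^2.$$
By Lemma 1, the second terms sum to at most $nb/B=n\log_2(2N)$. The number of updates is therefore at most $2n\sqrt B\log_2(2N)/(3\tau)$. Each costs $1/d_L\le2/(\varepsilon n)$, and $\varepsilon\tau\ge5\sqrt{B\log_2(2N)}$. Thus
$$W_2\le\frac4{15}\sqrt{\log_2(2N)}\le\ell.$$

Together, $W\le1/3+8K\ell+\ell\le B-1$. ∎

*Proof of Theorem 1.* Item 1 is Lemma 2. On $\mathcal E$, the mechanism never halts, by Lemma 4. It buys finitely many labels, so it answers every query. In the round that answers $q_t$, no test fires, so each piece is predicted within $5\tau$. Since $q_t=3g\sum_ix_i$, the error is at most $15(L+1)\tau g$. ∎

### A.2 Proof of Theorem 2

The following lemma is the counterpart of Lemma 3 for admissions. It too holds on every subsequence.

**Lemma 5.** *Fix a time, a dictionary of scale $g$, and a level $i$. For any set $I$ of indices of queries received so far, at most $3e\,d_iD(Q_I)^2/g^2$ queries from $I$ have been admitted to $V_i$.*

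*Proof.* Let $f_1,\dots,f_m$ be these queries in order of admission, and assume $m\ge1$. Each admission raises $\dim V_i$, so $m\le d_i\le\varepsilon n$. Let $p$ be the current prices. Prices never decrease, and $f_s$ was unexplained when it was admitted. Hence
$$\|r\|_\infty^2+d_i\|r\|_p^2\ge g^2\quad\text{for all }r\in F_s:=f_s+\operatorname{span}(f_1,\dots,f_{s-1}).$$

Write $\|r\|_\infty^2=\max_\pi\|r\|_\pi^2$, where $\pi$ ranges over probability vectors. The function $\|r\|_\pi^2+d_i\|r\|_p^2$ is convex in $r$ and affine in $\pi$, and the simplex is compact. By the minimax theorem, there is one probability vector $\pi_s$ such that $\|r\|_{\pi_s}^2+d_i\|r\|_p^2\ge g^2$ for all $r\in F_s$.

Put $\mu=d_ip+\sum_s\pi_s$. Its total mass is at most $2d_i+m\le3d_i$. In the norm $\|\cdot\|_\mu$, each $f_s$ has distance at least $g$ from the span of its predecessors. Let $A$ have rows $f_1,\dots,f_m$. Gram–Schmidt and Cauchy–Binet give
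$$g^{2m}\le\det\big(A\operatorname{diag}(\mu)A^\top\big)=\sum_{|J|=m}\det(A_{\cdot,J})^2\prod_{j\in J}\mu(j)\le D(Q_I)^{2m}\frac{(3d_i)^m}{m!}.$$
Use $m!\ge(m/e)^m$ and take $m$-th roots. ∎

*Proof of Theorem 2.* We have $3\le3\bar D(Q_{[t]})\le3\sqrt{\varepsilon n}\le2^{L+2}$. So some $g\in\mathcal G$ satisfies $3\bar D(Q_{[t]})\le g\le6\bar D(Q_{[t]})$.

Consider a dictionary with this scale and rate $1$. By Lemma 5, $\dim V_i\le(e/3)d_i<d_i$ for every $i$, throughout the first $t$ queries. All its coins are heads, so it covers $q_t$ in every round. This proves item 1. Item 2 follows from Theorem 1, since for $\mathcal A=(1)$ we have $b=O(\log^2n\,\log^2(nN))$. ∎

### A.3 Proof of Theorem 4

The list $\mathcal A$ has polylogarithmic length and contains $1$. Hence $\tau=\tilde O(1/\varepsilon)$, and privacy and item 1 follow from Theorem 1 and item 1 of Theorem 2.

Let $Z=\sum_uD_u\sqrt{T_u}$. By Theorem 1, it remains to show that, with probability at least $1-2\beta$, the answered queries satisfy $\sum_t\Delta_t=\tilde O(Z^2)$. Hadamard's inequality gives $1\le D_u\le\sqrt{T_u}$, so $\sqrt T\le Z\le T$. The list therefore contains $R$ copies of a rate $\alpha$ with
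$$\frac1{144LZ^2}<\alpha\le\frac1{72LZ^2}.$$
We consider only dictionaries with this rate.

**At each scale, some dictionary has no full subspace.** Fix $g$. Call workload $u$ *light* if $D_u/\sqrt{T_u}\le g^2/(18Z)$, and *heavy* otherwise. Then
$$\sum_{u\text{ light}}D_u^2\le\frac{g^2}{18},\qquad\sum_{u\text{ heavy}}T_u\le\frac{18Z^2}{g^2}.$$
Apply Lemma 5 to each light workload. Since $3e<9$, together they account for at most $d_i/2$ admissions to $V_i$.

The expected number of heavy queries whose level-$i$ coin is heads is at most $18\alpha Z^2d_i\le d_i/(4L)$. By Markov's inequality and a union bound, with probability at least $1/2$ this number is below $d_i/2$ at every level. In that case no subspace of the dictionary ever fills.

These events depend only on each dictionary's own coins, so they are independent across the $R$ copies. With probability at least $1-(L+2)2^{-R}\ge1-\beta$, every scale has such a dictionary.

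**Few examined coins are tails.** Fix a subspace of scale $g$ and level $i$. If $\alpha g^2d_i\ge1$, none of its coins is tails. Otherwise, let $k=\lceil8R/(\alpha g^2)\rceil\le9R/(\alpha g^2)$.

The decision to look at a coin for the first time does not depend on its value. The examined coins, in order, are therefore independent with heads probability $\alpha g^2d_i$. Each heads causes an admission, and a full subspace examines no coins. So if more than $k$ coins are examined, fewer than $d_i$ of the first $k$ are heads.

The corresponding binomial has mean at least $8Rd_i$. By the Chernoff bound, this event has probability at most $e^{-Rd_i}\le e^{-2R}$. Over all $RL(L+2)$ subspaces, the failure probability is at most $\beta R2^Re^{-2R}\le\beta$.

**Summing the uncertainties.** Suppose both events hold. If $\Delta_t>g^2$, the never-full dictionary of scale $g$ did not cover $q_t$ in its last round. So it examined a coin of $q_t$ that was tails. At most $9LR/(\alpha g^2)$ queries have this property. Consequently,
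$$\sum_t\Delta_t\le4T+\sum_{g\in\mathcal G}4g^2\cdot\frac{9LR}{\alpha g^2}=4T+\frac{36L(L+2)R}{\alpha}=O(L^3RZ^2).\qquad∎$$

## B Proof for the lower bound

*Proof of Theorem 3.* Assume $D=D(Q)>0$, and let $A$ be an $m\times m$ submatrix attaining it. Every $j\times j$ minor of $A$ then has magnitude at most $D^j$. Let $\kappa=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$.

Draw $z$ uniformly from $\{0,1\}^m$. Form the dataset equal to $\kappa z$ on the columns of $A$ and zero elsewhere. Its size is at most $\kappa m\le n$. Let $Y$ be the mechanism's answers on the rows of $A$.

**Privacy leaves entropy in $z$.** Applying the privacy inequality to an event and to its complement shows that the output laws on neighbors have total variation distance at most
$$\frac{e^\varepsilon-1+2\delta}{e^\varepsilon+1}\le\frac\varepsilon2+\delta\le0.6\,\varepsilon.$$
Flipping one bit of $z$ therefore moves the law of $Y$ by at most $0.6$. So any guess of $z_j$ from $(Y,z_{-j})$ is wrong with probability at least $0.2$. The binary entropy function satisfies $\mathsf H_2(x)\ge2\min\{x,1-x\}$. Hence, in bits,
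$$\mathsf H(z\mid Y)\ge\sum_j\mathsf H(z_j\mid Y,z_{-j})\ge0.4m.$$

**Some answer fits many datasets.** For $y\in\mathbb R^m$, let
$$\mathcal Z(y)=\{z'\in\{0,1\}^m:\|\kappa Az'-y\|_\infty\le E\},$$
and fix $y$ maximizing $|\mathcal Z(y)|$. We have $z\in\mathcal Z(Y)$ with probability at least $0.99$. Conditioning on whether this happens gives
$$0.4m\le\mathsf H_2(0.01)+0.01m+\log_2|\mathcal Z(y)|.$$
Since $\mathsf H_2(0.01)<0.081$, we get $\log_2|\mathcal Z(y)|\ge0.3m>\mathsf H_2(1/20)\,m$.

By the Sauer–Shelah lemma, a subset of $\{0,1\}^m$ with VC dimension at most $m/20$ has at most $2^{\mathsf H_2(1/20)m}$ elements. So $\mathcal Z(y)$ shatters a coordinate set $J$ of size $j>m/20$.

**A volume bound.** The set $\mathcal Z(y)$ lies in a translate of $(E/\kappa)A^{-1}[-1,1]^m$. The projection of this convex body onto $J$ contains $\{0,1\}^J$, so it has volume at least $1$. The volume formula for zonotopes gives
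$$1\le\Big(\frac{2E}{\kappa}\Big)^j\sum_{|S|=j}\big|\det(A^{-1})_{J,S}\big|.$$
By Jacobi's complementary minor identity, with the empty determinant equal to $1$,
$$\big|\det(A^{-1})_{J,S}\big|=\frac{|\det A_{S^c,J^c}|}{|\det A|}\le\frac{D^{m-j}}{D^m}=D^{-j}.$$
The sum has $\binom mj\le(20e)^j$ terms. Therefore
$$E\ge\frac{\kappa D}{40e}\ge\frac{D}{220\,\varepsilon}.\qquad∎$$
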